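# Multiplicative deconvolution under weak moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $f$ on $\mathbb R_+$ is to be estimated from i.i.d. copies of $Y=XU$, with loss measured in $\mathbb L^2(\mathbb R_+,x^{2c-1})$. The existing theory based on the Mellin transform assumes two moments of $Y^{c-1}$ for its minimax rates and at least five for its data-driven estimators. For a class of smooth error densities, we determine the minimax rate over Mellin–Sobolev ellipsoids for every moment order $\alpha>1$ of $X^{c-1}$ and every tail index $\beta>0$ of $U^{c-1}$. Three new regimes appear beside the classical one. A single data-driven estimator attains all four rates without logarithmic loss, while linear estimators lose a power of $n$ as soon as $\alpha\wedge\beta<2$. We also obtain the oracle bound known for the data-driven ridge estimator under two moments instead of five.

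*Keywords:* adaptation, heavy tails, median of means, Mellin transform, minimax theory, multiplicative censoring.

*2020 MSC:* Primary 62G05; secondary 62G07, 62C20.

## 1. Introduction

Let $X$ and $U$ be independent positive random variables with densities $f$ and $g$. The error density $g$ is known, and $f$ is to be recovered from i.i.d. copies $Y_1,\dots,Y_n$ of $Y=XU$. For a fixed $c\in\mathbb R$, accuracy is measured by the norm
$$\|h\|^2_{x^{2c-1}}:=\int_0^\infty|h(x)|^2x^{2c-1}dx .$$

Brenner Miguel [3] estimates $f$ by a ridge regularisation of the inverse Mellin transform. If $f$ has Mellin–Sobolev regularity $s$ and $g$ is smooth of order $\gamma$, that estimator attains the rate $n^{-2s/(2s+2\gamma+1)}$, provided that
$$\sigma_c:=\mathbb E(Y^{2(c-1)})<\infty .$$
The main theorem of [3] is an oracle inequality for a data-driven ridge parameter. It requires $\mathbb E(Y^{5(c-1)})<\infty$.

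For $c\ne1$ these conditions restrict the error as well as the target. Take the unweighted loss, $c=1/2$, and multiplicative censoring, that is, $U$ uniform on $(0,1)$. Then $\sigma_c=\infty$ for every $f$, and the ridge estimator has infinite risk.

This paper determines what is possible without such conditions. Suppose that $X^{c-1}$ has a bounded moment of order $\alpha>1$ and that $U^{c-1}$ has tail index $\beta>0$. The precise assumptions are in Section 2.1. Put
$$\rho:=\alpha\wedge\beta\wedge2,\qquad \kappa:=\frac{2-\rho}{\alpha-1},\qquad D:=2s+2\gamma+\kappa s+\max(1,\kappa/2),$$
and
$$\mathcal R_n:=\begin{cases}(n/\log n)^{-2s/D}&\text{if }\beta=2\le\alpha,\\ n^{-2s/D}&\text{otherwise.}\end{cases}\tag{1}$$
We prove the following.

* The minimax rate is $\mathcal R_n$. It is attained by one estimator that uses neither $s$, nor $\alpha$, nor the radius of the ellipsoid (Theorems 1 and 2).
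* If $\kappa>0$, every linear estimator is slower by a power of $n$ (Theorem 3).
* Under the noise assumptions of [3], the oracle bound of [3] is attainable as soon as $\sigma_c<\infty$ (Theorem 5).

### 1.1. Related works

Multiplicative censoring goes back to Vardi [17]. Belomestny and Goldenshluger [2] use the Mellin transform for pointwise estimation under general multiplicative errors. They exploit the freedom to move the line of integration, an idea we borrow. They also find a logarithmic factor for the different problem of estimating $f(0)$.

The global risk of the spectral cut-off estimator is studied in [5], and its multivariate version in [4]. The oracle inequality of [4] assumes seven moments of $Y^{c-1}$. Brenner Miguel, Johannes and Siebel [6] treat unknown errors, and they assume eight moments in their oracle inequality for known errors. The recent work of Johannes and Siebel [11] on linear functionals also assumes $\sigma_c<\infty$. We are not aware of matching upper and lower bounds over Mellin–Sobolev ellipsoids when $\sigma_c=\infty$.

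Tails are known to affect rates in direct density estimation on $\mathbb R$ [12, 10] and in additive deconvolution [13]. Elbows and the failure of linear methods are familiar from [9]. These results concern unweighted $\mathbb L^p$ losses and do not give (1).

Our estimator combines several known devices:

* unbiased estimation of localised coefficients, as in the wavelet–vaguelette method [8];
* tight frames of needlet type [15];
* tree-structured selection of coefficients [7, 1];
* the median of means (see [14]).

The feature specific to our construction is that the tree is grown from local *masses* of the nonnegative target, not from its coefficients. Together with a validation step, this removes the logarithm that thresholding usually costs.

### 1.2. Organisation

Section 1.3 recalls the ridge estimator and introduces the local statistics that replace it. Section 2 contains the upper and lower bounds. Section 3 defines the data-driven estimators and states their oracle inequalities. Appendix A collects auxiliary results, and Appendices B and C contain the proofs for Sections 2 and 3.

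### 1.3. The ridge estimator and its local counterpart

We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R)$, $\|\cdot\|_{H^s}$ for the usual Sobolev norm on $\mathbb R$, and $|\cdot|$ for the Euclidean norm. Throughout, $n\ge64$ and $\ell:=\log n$.

*Mellin transform.* Let $\mathcal M_c[h](t):=\int_0^\infty x^{c-1+it}h(x)dx$. This transform extends to $\mathbb L^2(\mathbb R_+,x^{2c-1})$, where $\|\mathcal M_c[h]\|^2=2\pi\|h\|^2_{x^{2c-1}}$. The empirical version of $\mathcal M_c[f]\mathcal M_c[g]$ is $\widehat{\mathcal M}_c(t):=n^{-1}\sum_jY_j^{c-1+it}$.

*Ridge estimator.* The estimator of [3] is $\widehat f_k:=\mathcal M_c^{-1}[\widehat{\mathcal M}_c\mathrm R_k]$, where, for a sufficiently large $r$,
$$\mathrm R_k:=\frac{\overline{\mathcal M_c[g]}\,|\mathcal M_c[g]|^r}{\max(|\mathcal M_c[g]|,k^{-1})^{r+2}},\qquad G_k:=\{t:k|\mathcal M_c[g](t)|<1\}.$$
It is an average of i.i.d. terms of norm $Y_j^{c-1}\|\mathrm R_k\|/\sqrt{2\pi}$. Its risk is therefore infinite when $\sigma_c=\infty$.

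*Logarithmic scale.* Except in Theorem 5 we assume $a:=c-1\neq0$, since for $c=1$ all moment conditions are void. Put
$$V:=a\log X,\qquad W:=a\log U,\qquad Z:=V+W=a\log Y,$$
and let $p$ and $q$ be the densities of $V$ and $W$. Define $\mathcal Th(v):=|a|^{-1}x^ch(x)$ at $x=e^{v/a}$. A change of variables gives
$$F(v):=\mathcal Tf(v)=e^vp(v),\qquad \|\mathcal Th\|^2=|a|^{-1}\|h\|^2_{x^{2c-1}},\qquad\int e^{itv}\mathcal Th(v)dv=\mathcal M_c[h](at).\tag{2}$$
It thus suffices to estimate $F$ in $\mathbb L^2(\mathbb R)$. The Mellin transforms of $g$ at all development points are collected in
$$\Lambda(\zeta):=\mathbb E(e^{\zeta W}),\qquad\text{so that}\qquad\Lambda(x+it)=\mathcal M_{1+ax}[g](at).$$

*Local statistics.* For real $\phi\in C_c^\infty(0,1)$ and $m\in\mathbb R$, set $\widetilde\phi(\zeta):=\int\phi(v)e^{(1-\zeta)v}dv$ and
$$K_\phi(z):=\frac1{2\pi}\int e^{itz}\,\frac{\widetilde\phi(it)}{\Lambda(it)}\,dt,\qquad \xi_m(\phi):=e^mK_\phi(Z-m).\tag{3}$$
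Under the assumptions below, $\xi_m(\phi)$ is a bounded unbiased estimator of $\int F(v+m)\phi(v)dv$ (Lemma 1). Its sample mean depends on the data only through $\widehat{\mathcal M}_1$, which needs no moment condition.

## 2. Minimax theory

### 2.1. Noise assumption

Let $\beta,\gamma,c_g,C_g$ be positive constants. The tail index of $U^{c-1}=e^W$ is pinned down from one side by
$$\mathbb P(W>w)\ge c_ge^{-\beta w},\qquad w\ge0.\tag{T}$$
The upper bounds use the following assumption.

**[G2]** For all $w,t\in\mathbb R$ and $x\in[0,\beta/2]$,
$$q(w)\le C_g(1\wedge e^{-\beta w})\qquad\text{and}\qquad|\Lambda(x+it)|\ge c_g(1+t^2)^{-\gamma/2}.$$
If $\beta\le2$, then (T) holds as well.

For comparison, the condition $\sup_xx^{2c-1}g(x)<\infty$ of [3] says that $q(w)\le Ce^{-2w}$. Under [G2] we have $q\in\mathbb L^2(\mathbb R)$, which forces $\gamma>1/2$. Values $\beta\le1$ are allowed, although the integral defining $\mathcal M_c[g]$ then diverges.

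The lower bounds need a converse, which involves the moment order $\alpha$.

**[G3]** For some $\beta_0>0$ we have $\mathbb E(e^{-\beta_0W/2})<\infty$ and
$$|\Lambda(x+it)|\le C_g(1+t^2)^{-\gamma/2}\qquad\text{for }x\in\{-\beta_0/2,\beta/2\},\ t\in\mathbb R.$$
If $\beta\le\alpha$, then (T) holds as well.

**Example.** Let $U$ be Beta$(b_1,b_2)$ distributed with $b_1>0$ and $b_2\ge1$. Then $q(w)$ is proportional to $u^{b_1}(1-u)^{b_2-1}$ at $u=e^{w/a}\in(0,1)$, and $\Lambda(\zeta)$ is proportional to $\Gamma(b_1+a\zeta)/\Gamma(b_1+b_2+a\zeta)$. By Stirling's formula, both assumptions hold with $\gamma=b_2$. For $c<1$ one has $\beta=b_1/(1-c)$. For $c>1$, [G2] holds with every $\beta>2$ and [G3] with every $\beta>\alpha$.

### 2.2. The Mellin–Sobolev space

For $s>0$ let $|f|_{s,c}:=\|(1+t^2)^{s/2}\mathcal M_c[f]\|$. By (2), this norm is equivalent to $\|F\|_{H^s}$. Define
$$\mathbb D_c^{s,\alpha}(L):=\big\{f\text{ a density}:\ |f|_{s,c}^2\le L,\ \mathbb E(X^{\alpha(c-1)})\le L\big\}.$$
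The class considered in [3, 4] is $\mathbb D_c^{s,2}(L)$. The estimator $\widehat f$ in the next theorem is defined in Section 3.1.

**Theorem 1 (Upper bound).** *Assume [G2]. For all $s,L>0$ and $\alpha>1$ there is a constant $C=C(g,c,s,\alpha,L)$ such that*
$$\sup_{f\in\mathbb D_c^{s,\alpha}(L)}\mathbb E\|\widehat f-f\|^2_{x^{2c-1}}\le C\,\mathcal R_n .$$

**Theorem 2 (Lower bound).** *Let $s>0$ and $\alpha>1$, and assume [G2] and [G3]. There are $L_0,C_0>0$, depending only on $g,c,s,\alpha$, such that for all $L\ge L_0$ and every estimator $\widetilde f$,*
$$\sup_{f\in\mathbb D_c^{s,\alpha}(L)}\mathbb E\|\widetilde f-f\|^2_{x^{2c-1}}\ge C_0\,\mathcal R_n .$$

The four regimes are listed below. The last column describes the least favourable perturbations of $F$ used in the proof.

| Regime | Minimax rate | Perturbations |
|---|---|---|
| $\alpha\ge2,\ \beta>2$ | $n^{-2s/(2s+2\gamma+1)}$ | many bumps in a fixed interval |
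| $\alpha\ge2,\ \beta=2$ | $(n/\log n)^{-2s/(2s+2\gamma+1)}$ | many bumps in an interval of length $\asymp\log n$ |
| $0<\kappa\le2$ | $n^{-2s/(2s+2\gamma+1+\kappa s)}$ | many bumps far in the tail |
| $\kappa>2$ | $n^{-2s/(2s+2\gamma+\kappa(s+1/2))}$ | one spike far in the tail |

**Corollary 1 (Multiplicative censoring, unweighted loss).** *Let $U$ be uniform on $(0,1)$ and let $L$ be large enough. The minimax $\mathbb L^2(\mathbb R_+)$-risk over $\mathbb D_{1/2}^{s,\alpha}(L)$ is of order*
$$\Big(\frac{\log n}n\Big)^{\frac{2s}{2s+3}}\ \text{ if }\alpha\ge2,\qquad n^{-\frac{2s}{3+s\alpha/(\alpha-1)}}\ \text{ if }\tfrac43\le\alpha<2,\qquad n^{-\frac{2s}{1+(s+1/2)\alpha/(\alpha-1)}}\ \text{ if }1<\alpha<\tfrac43 .$$

This is the case $\beta=2$, $\gamma=1$ of the Example.

**Remark 1.** The restriction $\alpha>1$ is necessary. Let $p_*$ be a smooth, compactly supported density, and compare it with $(1-e^{-m})p_*+e^{-m}p_*(\cdot-m)$. For $0<\alpha\le1$ and $L$ large, both correspond to members of $\mathbb D_c^{s,\alpha}(L)$ for all $m\ge0$. As $m\to\infty$, their total variation distance tends to $0$, while the distance between the associated functions $F$ tends to $\|e^vp_*\|>0$. So no estimator is uniformly consistent.

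Call an estimator *linear* if it has the form $n^{-1}\sum_jT(Y_j)$ for a measurable map $T:\mathbb R_+\to\mathbb L^2(\mathbb R_+,x^{2c-1})$. The map may depend on $n$ and on the class. This covers ridge, spectral cut-off and kernel estimators with deterministic tuning, also after deterministic truncation of the observations.

**Theorem 3 (Linear estimators).** *Under the assumptions of Theorem 2, let $\kappa>0$. There is $C_0'>0$ such that for $L$ large enough and every linear estimator $\widetilde f$,*
$$\sup_{f\in\mathbb D_c^{s,\alpha}(L)}\mathbb E\|\widetilde f-f\|^2_{x^{2c-1}}\ge C_0'\,n^{-2s/D'},\qquad D':=D+\min(1,\kappa/2).$$

## 3. Data-driven method

Take four disjoint subsamples of size $N:=\lfloor n/4\rfloor\ge n/5$. Let $\xi$ be a function of one observation. We write $\operatorname{mean}^{(i)}\xi$ for its average over the $i$th subsample.

For real $\xi$ and $0\le y\le2+\log_2n$, put $K:=4+\lceil y\rceil$, so that $K\le N$. We form $K$ disjoint blocks of size $\lfloor N/K\rfloor$ in the $i$th subsample and write $\operatorname{med}^{(i)}_y\xi$ for a median of the $K$ block averages.

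### 3.1. Arbitrary moments

Let $\mathbb M:=\frac12\mathbb Z$. Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\sum_{m\in\mathbb M}\chi(\cdot-m)^2=1$. Fix a smooth, real, even function $\eta$ supported in $\{1/8<|t|<1/2\}$ with $\sum_{j\in\mathbb Z}\eta(2^{-j}t)^2=1$ for $t\neq0$. Put $\eta_0:=\mathbb 1_{\{0\}}$ and $\eta_j:=\eta(2^{-j}\cdot)$ for $j\ge1$. For $j\ge0$ and $0\le l<2^j$ define
$$\psi_{j,l}(v):=2^{-j/2}\chi(v)\sum_{k\in\mathbb Z}\eta_j(k)e^{2\pi ik(v-l2^{-j})},\qquad\varphi_{j,l}(v):=\frac{\chi(v)}{1+4^j\sin^2\pi(v-l2^{-j})}.$$
The translates $\psi_{j,l}(\cdot-m)$ form a tight frame, and $\varphi_{j,l}$ is a nonnegative envelope of $\psi_{j,l}$ (Lemma 2). The pairs $(j,l)$ are the nodes of a binary tree. The *ancestors* of $(j,l)$ are $(j-i,\lfloor l2^{-i}\rfloor)$ for $0\le i\le j$, including the node itself.

The coefficients and masses of $F$ in the window $m\in\mathbb M$ are
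$$\theta_{m,j,l}:=\int F(v+m)\psi_{j,l}(v)dv,\quad\mu_{m,j,l}:=\int F(v+m)\varphi_{j,l}(v)dv,\quad\mu_m:=\int F(v+m)\chi(v)dv .$$
We write $\theta_{m,j}:=(\theta_{m,j,l})_l$. The noise level $\varepsilon_m$ of the window is given by
$$\varepsilon_m^2:=\frac{e^{2m}}n\Big(\mathbb E\,\Omega(Z-m)+\frac{\ell^2}n\Big),\qquad\Omega(z):=\begin{cases}\mathbb 1_{\{z>0\}}&\text{if }\beta\le2,\\1\wedge e^{\beta z}&\text{if }\beta>2.\end{cases}$$

For $m\in\mathbb M$ with $|m|\le\ell$, and for $2^j\le n$, proceed as follows.

1. **Screen the window.** Define $\widehat\varepsilon_m$ like $\varepsilon_m$, with $\operatorname{mean}^{(1)}$ in place of $\mathbb E$. Put $\widehat\mu_m:=\operatorname{med}^{(1)}_\ell\xi_m(\chi)$. Discard the window if $\widehat\mu_m\le\ell\,\widehat\varepsilon_m$.

2. **Locate the mass.** With $\tau_{m,j}:=2^{j(\gamma-1/2)}\widehat\varepsilon_m$, let
$$S_{m,j}:=\big\{l:\ \operatorname{med}^{(2)}_i\xi_m(\varphi_{j-i,\lfloor l2^{-i}\rfloor})>\tau_{m,j}\text{ for all }0\le i\le j\big\}.$$

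3. **Estimate a direction.** Put $\widetilde\theta_{m,j,l}:=\mathbb 1_{\{l\in S_{m,j}\}}\operatorname{mean}^{(3)}\xi_m(\psi_{j,l})$ and $u:=\widetilde\theta_{m,j}/|\widetilde\theta_{m,j}|$, with $0/0:=0$.

4. **Validate.** Put $y_{m,j}:=\ell\wedge(\widehat\mu_m/\tau_{m,j})^{1/2}$, $t_{m,j}:=y_{m,j}2^{j\gamma}\widehat\varepsilon_m$, and
$$\widehat b:=\operatorname{med}^{(4)}_{y_{m,j}}\xi_m\Big(\sum_lu_l\psi_{j,l}\Big),\qquad\widehat\theta_{m,j}:=\widehat b\,u\,\mathbb 1_{\{|\widehat b|>t_{m,j}\}}.$$

Set $\widehat\theta_{m,j}:=0$ for discarded windows and for all remaining $(m,j)$. The estimator is
$$\widehat f:=\mathcal T^{-1}\widehat F,\qquad\widehat F:=\sum_{m,j,l}\widehat\theta_{m,j,l}\,\psi_{j,l}(\cdot-m).$$
It contains no constant that needs calibration. Its variance at resolution $d$ is described by
$$\mathcal V_m(d):=\begin{cases}\min\big(d^{2\gamma+1}\varepsilon_m^2,\ d^{\gamma+1/2}\varepsilon_m\mu_m,\ d\mu_m^2\big)&\text{if }|m|\le\ell,\\d\mu_m^2&\text{if }|m|>\ell.\end{cases}$$

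**Theorem 4.** *Assume [G2] and let $s>0$. There is $C=C(g,c,s)$ such that for every density $f$ with $|f|_{s,c}<\infty$ and every $d$ with $\ell^2\vee\ell^{2/(2\gamma-1)}\le d\le n$,*
$$\mathbb E\|\widehat f-f\|^2_{x^{2c-1}}\le C\Big(d^{-2s}|f|_{s,c}^2+\sum_{m\in\mathbb M}\mathcal V_m(d)+\frac1n\Big).$$

Theorem 4 makes no moment assumption on $X$.

### 3.2. Two moments

We now allow any $c\in\mathbb R$ and replace [G2] by the noise assumptions of [3]. These are $\|g\|_{\infty,x^{2c-1}}:=\operatorname{ess\,sup}_xx^{2c-1}g(x)<\infty$ and

**[G1]** $\quad c_g(1+t^2)^{-\gamma/2}\le|\mathcal M_c[g](t)|\le C_g(1+t^2)^{-\gamma/2}$ for all $t\in\mathbb R$.

Here Steps 3 and 4 suffice, applied to frequency bands. For $k\in\mathbb N_0$ let $\Delta(k):=\|\mathbb 1_{G_k^c}/\mathcal M_c[g]\|^2$. Put $k_{-1}:=0$ and, for $j\ge0$,
$$k_j:=\max\{k\in\mathbb N_0:\Delta(k)\le2^j\},\qquad B_j:=G_{k_{j-1}}\setminus G_{k_j},\qquad\Xi_j:=\mathcal M_c^{-1}\Big[t\mapsto\frac{\mathbb 1_{B_j}(t)\,Y^{c-1+it}}{\mathcal M_c[g](t)}\Big].$$
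Let $u_j$ be $\operatorname{mean}^{(3)}\Xi_j$ divided by its norm, with $0/0:=0$. Define
$$\widehat b_j:=\operatorname{med}^{(4)}_{j+1}\langle\Xi_j,u_j\rangle_{x^{2c-1}},\qquad t_j:=\frac{(j+1)k_j}{\sqrt n},\qquad\check f:=\sum_{j:\,2^j\le2n}\widehat b_j\,u_j\,\mathbb 1_{\{|\widehat b_j|>t_j\}}.$$

**Theorem 5.** *Let $f\in\mathbb L^2(\mathbb R_+,x^{2c-1})$. Assume [G1], $\|g\|_{\infty,x^{2c-1}}<\infty$ and $\sigma_c\le\sigma<\infty$. Then*
$$\mathbb E\|\check f-f\|^2_{x^{2c-1}}\le\inf_{k\in\mathbb N:\,\Delta(k)\le n}\Big(\frac1{2\pi}\|\mathbb 1_{G_k}\mathcal M_c[f]\|^2+\frac{6\sigma\Delta(k)}n\Big)+\frac{C(g,c,\sigma)}n .$$

Since $\mathrm R_k=1/\mathcal M_c[g]$ on $G_k^c$, we have $\Delta(k)\le\|\mathrm R_k\|^2$. With $\sigma=\sigma_c$, the estimator $\check f$ therefore satisfies the bound of [3, Theorem 3], with two moments in place of five.

Under [G1], the two terms in the infimum are at most of order $k^{-2s/\gamma}$ and $k^{2+1/\gamma}/n$ on $\mathbb D_c^{s,2}(L)$, provided $\mathbb E(U^{2(c-1)})<\infty$. So $\check f$ attains the rate $n^{-2s/(2s+2\gamma+1)}$ on that whole class. By Theorem 2, this rate is in general unattainable under a moment of any lower order.

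## Conclusion

The higher moments in earlier oracle inequalities are not needed: two moments suffice for adaptation. The second moment itself is a real threshold. Below it, the tails of signal and error enter the minimax rate through the single number $\kappa$, nonlinear estimation becomes necessary, and adaptation still costs only a constant factor.

The rate (1) is established for errors with bounded $q$ whose Mellin transform has no zeros in a strip. We do not treat unbounded $q$, super smooth errors or exact constants.

## Appendix A. Preliminary

The symbols $\lesssim$ and $\asymp$ hide constants depending only on $g,c,s$ and the fixed functions $\chi,\eta$. In Appendix B they may also depend on $\alpha$, and in the proof of Theorem 1 on $L$.

**Lemma 1.** *Assume [G2]. For real $\phi\in C_c^\infty(0,1)$,*
$$\mathbb E\,\xi_m(\phi)=\int F(v+m)\phi(v)dv,\qquad\mathbb E\,\xi_m(\phi)^2\lesssim n\varepsilon_m^2\|\phi\|_{H^\gamma}^2,\qquad|\xi_m(\phi)|\lesssim e^m\|\phi\|_{H^{\gamma+1}}.$$

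*Proof.* The last bound is the Cauchy–Schwarz inequality in (3). By Fubini's theorem and Fourier inversion, $\mathbb EK_\phi(v+W)=e^v\phi(v)$ for every $v$. This gives the first claim.

The function $\widetilde\phi/\Lambda$ is continuous on the strip $0\le\operatorname{Re}\zeta\le\beta/2$ and holomorphic inside. It decays faster than any power of $|\operatorname{Im}\zeta|$, uniformly on the strip. By Cauchy's theorem, for $x\in\{0,\beta/2\}$,
$$e^{-xz}K_\phi(z)=\frac1{2\pi}\int e^{itz}\,\frac{\widetilde\phi(x+it)}{\Lambda(x+it)}\,dt .$$
Now use $q(w)\le C_ge^{-2xw}$ and Plancherel's identity:
$$\mathbb EK_\phi(v+W)^2\le C_ge^{2xv}\int e^{-2xz}K_\phi(z)^2dz\lesssim e^{2xv}\|e^{(1-x)\cdot}\phi\|_{H^\gamma}^2\lesssim e^{2xv}\|\phi\|^2_{H^\gamma}.$$
Hence $\mathbb E\,\xi_m(\phi)^2\lesssim e^{2m}\,\mathbb E(1\wedge e^{\beta(V-m)})\,\|\phi\|^2_{H^\gamma}$.

It remains to note that $1\wedge e^{\beta v}\lesssim\mathbb E\,\Omega(v+W)$. For $\beta\le2$ this follows from (T). For $\beta>2$ it follows from $\Omega(v+W)\ge\Omega(v)\Omega(W)$. ∎

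Put $F_m:=\chi\,F(\cdot+m)$ and $L_m^2:=\sum_j2^{2js}|\theta_{m,j}|^2$.

**Lemma 2.**

1. *$\|\widehat F-F\|^2\le\sum_{m,j}|\widehat\theta_{m,j}-\theta_{m,j}|^2$, $\ \sum_j|\theta_{m,j}|^2=\|F_m\|^2$, and $\sum_mL_m^2\lesssim|f|_{s,c}^2$.*
2. *$|\theta_{m,j}|^2\le2^j\mu_m^2$. Consequently, for all $d>0$,*
$$\|F_m\|^2\le2d\mu_m^2+d^{-2s}L_m^2,\qquad\text{and}\qquad\|F_m\|^{4s+2}\lesssim\mu_m^{4s}L_m^2.\tag{4}$$
3. *For each fixed $b\ge0$, $\ \|\sum_lu_l\psi_{j,l}\|_{H^b}\lesssim2^{jb}|u|$ and $\|\varphi_{j,l}\|_{H^b}\lesssim2^{j(b-1/2)}$.*
4. *$|\theta_{m,j,l}|\lesssim2^{j/2}\mu_{m,j,l}$, $\ \sum_l\mu_{m,j,l}\lesssim\mu_m$, and $\sum_l\mu_{m,j,l}^2\lesssim2^{-j}\|F_m\|^2$.*
5. *If $(j',l')$ is an ancestor of $(j,l)$, then $\mu_{m,j,l}\le21\,\mu_{m,j',l'}$.*

*Proof.* (1) Let $c_k(F_m)$ be the Fourier coefficients of $F_m$ on $[0,1]$. The integers in the support of $\eta_j$ are distinct modulo $2^j$. The discrete Parseval identity therefore gives
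$$|\theta_{m,j}|^2=\sum_k\eta_j(k)^2|c_k(F_m)|^2.\tag{5}$$
Since $\sum_j\eta_j(k)^2=1$ and $\sum_m\|F_m\|^2=\|F\|^2$, the linear map $F\mapsto\theta$ is an isometry on $\mathbb L^2(\mathbb R)$. Its adjoint is a contraction that sends $\theta$ to $F$ and $\widehat\theta$ to $\widehat F$. For integer $s\ge0$, (5) and Leibniz' rule give $\sum_mL_m^2\lesssim\sum_m\|F_m\|_{H^s}^2\lesssim\|F\|^2_{H^s}$. Interpolation of the map $F\mapsto\theta$ extends the resulting bound to all $s$.

(2) We have $|c_k(F_m)|\le\mu_m$, and (5) has at most $2^j$ nonzero terms. Splitting $\sum_j|\theta_{m,j}|^2$ at $2^j=d$ gives the first bound in (4). The choice $d^{2s+1}=L_m^2/\mu_m^2$ gives the second, which is a form of Nash's inequality.

(3) The function $\sum_lu_l\psi_{j,l}$ is $\chi$ times a trigonometric polynomial of degree below $2^j$ and of $\mathbb L^2(0,1)$-norm at most $|u|$. Next, let $P_j(v):=(1+4^j\sin^2\pi v)^{-1}$. The chain rule gives $|P_j^{(k)}|\le C_k2^{jk}P_j$. Moreover $|\sin\pi v|\ge2\operatorname{dist}(v,\mathbb Z)$, so
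$$\int_0^1P_j\lesssim2^{-j},\qquad\sum_lP_j(v-l2^{-j})\lesssim1.\tag{6}$$
Both claims follow for integer $b$, and then for all $b$ by the interpolation inequality for Sobolev norms.

(4) The sum $\sum_k\eta_j(k)e^{2\pi ikv}$ is bounded by $2^j$. After two summations by parts, its product with $\sin^2\pi v$ is $O(2^{-j})$. Thus $|\psi_{j,l}|\lesssim2^{j/2}\varphi_{j,l}$, and the first claim follows because $F\ge0$. The other two follow from (6), the last one with the Cauchy–Schwarz inequality.

(5) We have $|l2^{-j}-l'2^{-j'}|\le2^{-j'}$. Hence
$$1+4^{j'}\sin^2\pi(v-l'2^{-j'})\le1+2\pi^2+2\cdot4^{j}\sin^2\pi(v-l2^{-j}),$$
which gives $\varphi_{j,l}\le21\,\varphi_{j',l'}$. ∎

The next lemma is the standard median-of-means bound in the form that we need.

**Lemma 3.** *Suppose $\operatorname{Var}\xi\le Anv^2$ with $A,v>0$, and let $\nu:=\operatorname{med}^{(i)}_y\xi-\mathbb E\xi$. Then $\mathbb E\nu^2\le120A(5+y)v^2$. Moreover, for all $\delta,\lambda>0$,*
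$$\mathbb E\big[(1+\nu^2/v^2)\,\mathbb 1_{\{|\nu|\ge\delta vy\}}\big]\le C(A,\delta,\lambda)\,e^{-\lambda y}.$$

*Proof.* Each block average has variance at most $10AKv^2$. If $|\nu|\ge x$, then at least $K/2$ block averages deviate from $\mathbb E\xi$ by $x$ or more. Chebyshev's inequality and a union bound over subsets give
$$\mathbb P(|\nu|\ge x)\le\Pi(x):=(40AKv^2/x^2)^{K/2}.$$
As $K\ge4$, integration yields $\mathbb E[\nu^2\mathbb 1_{\{|\nu|\ge x\}}]\le2x^2\Pi(x)$. The choice $x^2=40AKv^2$ proves the first claim, and with it the second claim for bounded $y$.

For large $y$ take $x=\delta vy$. The expectation is then at most $(1+2\delta^2y^2)(80A/(\delta^2y))^{y/2}$, which decays faster than any exponential. ∎

**Lemma 4.** *Let $\theta,\widetilde\theta$ belong to a real Hilbert space with norm $|\cdot|$, and let $u:=\widetilde\theta/|\widetilde\theta|$ with $0/0:=0$. Let $t>0$ and $\widehat b\in\mathbb R$, and put $\nu:=\widehat b-\langle u,\theta\rangle$. Then*
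$$\big|\widehat b\,u\,\mathbb 1_{\{|\widehat b|>t\}}-\theta\big|^2\le\min\big(|\theta|^2,\ |\widetilde\theta-\theta|^2+3t^2\big)+9\nu^2\,\mathbb 1_{\{|\nu|>t/2\}}.$$

*Proof.* The case $u=0$ is trivial. Otherwise put $b:=\langle u,\theta\rangle$ and $w:=|\widehat b\,\mathbb 1_{\{|\widehat b|>t\}}-b|$. The left side equals $|\theta-bu|^2+w^2$, and
$$|\theta-bu|^2=|\theta|^2-b^2\le|\widetilde\theta-\theta|^2 .$$
Always $w\le|\nu|+t$. If $|\nu|>t/2$, this gives $w\le3|\nu|$.

If $|\nu|\le t/2$, it gives $w\le3t/2$. In that case we also have $w\le|b|$: either $|\widehat b|\le t$ and $w=|b|$, or $|\widehat b|>t$ and $w=|\nu|\le t/2<|b|$. ∎

## Appendix B. Proofs of Section 2

### Proof of Theorem 1

We apply Theorem 4, which is proved independently in Appendix C, with $d:=\mathcal R_n^{-1/(2s)}$. Thus $d^D=n/\ell$ if $\beta=2\le\alpha$, and $d^D=n$ otherwise. This $d$ is admissible for large $n$. The finitely many remaining $n$ only affect the constant, because $\widehat F$ is bounded in norm by Lemmas 1 and 2. It suffices to show $\sum_m\mathcal V_m(d)\lesssim d^{-2s}$.

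Since $\mu_m=\mathbb E[e^V\chi(V-m)]$, we have
$$\mu_m\le e^{m+1},\qquad\sum_me^{(\alpha-1)m}\mu_m\le2\,\mathbb Ee^{\alpha V}\le2L.\tag{7}$$
Define $M_0<M_1$ by $e^{(\alpha-1)M_0}=d^s$ and $e^{(\alpha-1)M_1}=d^{s+1/2}$. Note that $(\alpha-1)(2+\kappa)=2\alpha-\rho\ge\alpha$ and $(s+\frac12)(2+\kappa)\le D+1-2\gamma$. Therefore
$$e^{\alpha M_1}\le d^{(s+1/2)(2+\kappa)}\le n\,d^{1-2\gamma}\le n/\ell^2 .$$
In particular, $M_1\le\ell$ and $\ell^2/n\le e^{-\rho M_1}$.

*Outer windows.* By (7), the windows $m>M_1$ contribute at most $d\sum_{m>M_1}\mu_m^2\le4L^2d^{-2s}$. The windows $m<-\ell$ contribute $\lesssim d/n^2\le1/n$.

*Noise level of the other windows.* We have $\mathbb E\,\Omega(Z-m)\lesssim e^{-\rho m}$. For $\beta\le2$ this holds because $\mathbb P(W>w)\lesssim e^{-\rho w}$ for all real $w$, and $\mathbb Ee^{\rho V}\le1+L$. For $\beta>2$ it holds because $\Omega(z)\le e^{\rho z}$ and $\mathbb Ee^{\rho W}<\infty$. Hence
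$$n\varepsilon_m^2\lesssim e^{(2-\rho)m}=e^{\kappa(\alpha-1)m},\qquad m\le M_1.\tag{8}$$

*Case $\kappa>0$.* The first term in $\mathcal V_m$ and (8) give
$$\sum_{-\ell\le m\le M_0}\mathcal V_m(d)\lesssim d^{2\gamma+1+\kappa s}/n\le d^{-2s}.$$
The second term in $\mathcal V_m$, together with (7) and (8), gives
$$\sum_{M_0<m\le M_1}\mathcal V_m(d)\lesssim\frac{d^{\gamma+1/2}}{\sqrt n}\max\big(d^{s(\kappa/2-1)},\,d^{(s+1/2)(\kappa/2-1)}\big)=\frac{d^{D/2-2s}}{\sqrt n}=d^{-2s}.$$

*Case $\kappa=0$.* We use the first term in $\mathcal V_m$ for all $-\ell\le m\le M_1$. If $\beta>2$, then $\sum_me^{2m}\Omega(z-m)\lesssim e^{2z}$, and so
$$\sum_{m\le M_1}n\varepsilon_m^2\lesssim\mathbb Ee^{2Z}+e^{2M_1}\ell^2/n\lesssim1 .$$
If $\beta=2$, then (8) gives $\sum_{-\ell\le m\le M_1}n\varepsilon_m^2\lesssim\ell$. The contributions are of order $d^{2\gamma+1}/n$ and $d^{2\gamma+1}\ell/n$, respectively. Each equals $d^{-2s}$. ∎

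### Proof of Theorem 2

We specify the hypotheses through the density of $V$ and write $\star$ for additive convolution.

*Step 1: a base density.* Let $\beta_1:=\beta$ if $\alpha<\beta$, and $\beta_1:=\alpha+1$ otherwise. Let $p_*$ be the density proportional to $(e^{-\beta_0v}+e^{\beta_1v})^{-1}$. Since $\beta_1>\alpha>1$, the function $e^vp_*$ is a Schwartz function and $\int e^{\alpha v}p_*<\infty$. For a location $m\ge0$ put
$$p_0:=\begin{cases}(1-\frac12e^{-\alpha m})\,p_*+\frac12e^{-\alpha m}\,p_*(\cdot-m)&\text{if }\alpha<\beta,\\p_*&\text{if }\alpha\ge\beta.\end{cases}$$
Both $\|e^vp_0\|_{H^s}$ and $\int e^{\alpha v}p_0$ are bounded uniformly in $m$. With $w_*(z):=e^{-\beta_0z}+e^{\beta z}$, we claim that
$$(p_0\star q)(z)\gtrsim e^{-(\alpha\wedge\beta)m}/w_*(z-m).\tag{9}$$

From $p_*(z-w)\ge p_*(z)e^{-(\beta_0\vee\beta_1)|w|}$ we get $p_*\star q\gtrsim p_*$. This proves (9) for $\alpha<\beta$.

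Let $\alpha\ge\beta$. By (T) and the upper bound on $q$, there is $A$ with $\mathbb P(z<W\le z+A)\ge c_ge^{-\beta z}/2$ for all $z\ge0$. Thus $(p_*\star q)(z)\gtrsim e^{-\beta z}$ for $z\ge0$, and so $p_*\star q\gtrsim1/w_*$ on $\mathbb R$. Now (9) follows from $w_*(z)\le e^{\beta m}w_*(z-m)$.

*Step 2: perturbations.* Fix an integer $k\ge\gamma$ and a nonzero real $\phi_*\in C_c^\infty(0,1)$, and put $\phi:=\phi_*^{(k)}$. Then $\int\phi=0$. Fix $\Phi\in C_c^\infty(0,1)$ with $\Phi\ge|\phi|$. For an integer $d\ge2$, a finite set $I\subset\mathbb N$ and a small constant $\delta_0\in(0,1]$, let
$$v_l:=m+\frac{l-1}d,\qquad\delta:=\delta_0\,d^{1/2-s}|I|^{-1/2},\qquad\phi_l(v):=\delta e^{-v_l}\phi(d(v-v_l)).$$
Define $\Phi_l$ from $\Phi$ in the same way. For $\omega\in\{-1,1\}^I$ set
$$p_{I,\omega}:=\Big(1-\sum_{l\in I}\int\Phi_l\Big)p_0+\sum_{l\in I}(\Phi_l+\omega_l\phi_l).$$

Suppose that
$$d^{-s-1/2}|I|^{-1/2}\sum_{l\in I}e^{(\alpha-1)v_l}\lesssim1.\tag{10}$$
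Then $\sum_l\int\Phi_l\le\sum_l\int e^{\alpha v}\Phi_l\lesssim\delta_0$. For small $\delta_0$, the function $p_{I,\omega}$ is therefore a density with $p_{I,\omega}\ge p_0/2$ and $\int e^{\alpha v}p_{I,\omega}\lesssim1$.

The bumps have disjoint supports. Hence
$$\Big\|e^v\sum_{l\in I}(\Phi_l+\omega_l\phi_l)\Big\|^2_{H^b}\lesssim|I|\,\delta^2d^{2b-1}$$
for integer $b\ge0$, and by interpolation for $b=s$, where the right side equals $\delta_0^2$. So $p_0$ and all $p_{I,\omega}$ correspond to members of $\mathbb D_c^{s,\alpha}(L_0)$ for a suitable $L_0$.

*Step 3: distances.* Let $\zeta=x+it$ with $x\in\{-\beta_0/2,\beta/2\}$. Then
$$\int(\phi_l\star q)(z)e^{\zeta(z-m)}dz=\Lambda(\zeta)\,\frac\delta d\,e^{-v_l+\zeta(v_l-m)}\Big(-\frac\zeta d\Big)^k\int\phi_*(v)e^{\zeta v/d}dv .$$
The last integral is $O((1+|\zeta|/d)^{-k-1})$. By [G3], the whole expression has modulus
$$\lesssim\delta\,d^{-1-\gamma}e^{-v_l+x(v_l-m)}(1+|t|/d)^{-1}.$$
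Plancherel's identity on the two lines, (9) and $v_l\ge m$ now give
$$J_l:=\int\frac{(\phi_l\star q)^2}{p_0\star q}\lesssim\frac{\delta_0^2}{|I|}\,d^{-2s-2\gamma}\,e^{((\alpha\wedge\beta)-2)m}\,e^{(\beta-2)(v_l-m)}.\tag{11}$$

*Step 4: choice of parameters.* Take $d:=\lceil\mathcal R_n^{-1/(2s)}\rceil$ and $I=\{1,\dots,|I|\}$, with $m$ and $|I|$ as follows.

| Regime | $e^{(\alpha-1)m}$ | size of $I$ | order of the bound (11) |
|---|---|---|---|
| $\alpha\ge2,\ \beta>2$ | $1$ | $d$ | $\delta_0^2d^{-D}$ |
| $\alpha\ge2,\ \beta=2$ | $1$ | $d\lceil s\log d/(\alpha-1)\rceil$ | $\delta_0^2d^{-D}/\log d$ |
| $0<\kappa\le2$ | $d^s$ | $d$ | $\delta_0^2d^{-D}$ |
| $\kappa>2$ | $d^{s+1/2}$ | $1$ | $\delta_0^2d^{-D}$ |

The sum in (10) is at most of order $d$, $d^{s+1}$, $d^{s+1}$ and $d^{s+1/2}$, respectively. So (10) holds in every row. In every row we also have $nJ_l\lesssim\delta_0^2$, and we fix $\delta_0$ so small that $8nJ_l\le1$.

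*Step 5: Assouad's argument.* Let $\omega$ and $\omega'$ differ only in coordinate $l$. The $\chi^2$-divergence between the corresponding laws of $Z$ is at most $8J_l$. The laws $P,P'$ of the samples thus have Kullback–Leibler divergence at most $1$. The inequality $\int dP\wedge dP'\ge\frac12e^{-\mathrm{KL}(P,P')}$ [16, Lemma 2.6] gives $\int dP\wedge dP'\ge1/(2e)$.

On $[v_l,v_l+1/d]$, the two functions $F$ have squared distance $4\|e^v\phi_l\|^2\gtrsim\delta^2/d$. For any estimator, the sum of its two risks on this interval is therefore $\gtrsim\delta^2/d$. Summing over $l$ and averaging over $\omega$ shows that the maximal risk is
$$\gtrsim|I|\delta^2/d=\delta_0^2d^{-2s}\asymp\mathcal R_n .\qquad∎$$

### Proof of Theorem 3

We use the construction above with $d:=\lceil n^{1/D'}\rceil$ and $e^{(\alpha-1)m}=d^{s+1/2}$, and with the singletons $I=\{l\}$, $1\le l\le d$. Condition (10) holds. Since $D'=2s+2\gamma+1+\kappa(s+\frac12)$, the bound (11) reads $J_l\lesssim d^{1-D'}$.

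The number $b:=\|e^v\phi_l\|\asymp d^{-s}$ does not depend on $l$, and the functions $e_l:=e^v\phi_l/b$ are orthonormal. The two functions $F$ belonging to $p_{\{l\},1}$ and $p_{\{l\},-1}$ differ by $2be_l$.

On the logarithmic scale, write the estimator as $n^{-1}\sum_jT(Z_j)$. We may take $T$ real valued. If the maximal risk exceeds $b^2/4$, we are done. Otherwise $T(Z)$ is square integrable under each hypothesis, and the bias has norm at most $b/2$.

Put $T_l:=\langle T,e_l\rangle$, and let $\mathbb E_0$ and $\operatorname{Var}_0$ refer to $p_0$. Comparing the two hypotheses for $l$ and using $\int\phi_l\star q=0$, we obtain
$$b\le2\int(T_l-\mathbb E_0T_l)\,(\phi_l\star q)\le2\,(J_l\operatorname{Var}_0T_l)^{1/2}.$$
By Bessel's inequality, the risk at $p_0$ is at least
$$\frac1n\sum_{l=1}^d\operatorname{Var}_0T_l\gtrsim\frac{b^2d^{D'}}n\ge b^2 .$$
In both cases the maximal risk is $\gtrsim b^2\asymp n^{-2s/D'}$. ∎

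## Appendix C. Proofs of Section 3

### Proof of Theorem 4

By (4), a window with $|m|>\ell$ contributes $\|F_m\|^2\le2\mathcal V_m(d)+d^{-2s}L_m^2$. In view of Lemma 2(1), it suffices to prove, for $|m|\le\ell$,
$$\sum_j\mathbb E|\widehat\theta_{m,j}-\theta_{m,j}|^2\lesssim\mathcal V_m(d)+d^{-2s}L_m^2+n^{-2}.\tag{12}$$
Fix such an $m$ and drop it from the notation, except in $F_m$, $L_m$ and $\mathcal V_m$.

*Step 1: screening.* Consider the event
$$\mathcal A:=\{\varepsilon^2/2\le\widehat\varepsilon^2\le2\varepsilon^2\}\cap\{|\widehat\mu-\mu|\le\ell\varepsilon/4\},$$
which depends only on the first subsample. Since $0\le\Omega\le1$, Bernstein's inequality shows that the first condition fails with probability at most $2e^{-\ell^2/50}$. By Lemmas 1 and 3, the second fails with probability $O(n^{-\lambda})$ for every $\lambda$.

Lemmas 1 and 2(3) give the deterministic bound $|\widehat\theta_j|\lesssim n^{\gamma+2}$. Also $\mu\le e^{m+1}\le en$, so (4) gives $\|F_m\|^2\lesssim n^3+d^{-2s}L_m^2$. Hence $\mathcal A^c$ contributes $\lesssim n^{-2}+d^{-2s}L_m^2$ to (12).

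Suppose that $\mathcal A$ holds and the window is discarded. Then $\mu\le2\ell\varepsilon\le2d^{\gamma-1/2}\varepsilon$, which implies $d\mu^2\le4\mathcal V_m(d)$. The loss equals $\|F_m\|^2$, and (4) bounds it as required.

From now on we condition on a first subsample for which $\mathcal A$ holds and the window is kept. Then
$$\widehat\varepsilon\asymp\varepsilon,\qquad\widehat\mu\asymp\mu,\qquad\mu\ge\ell\varepsilon/3\ge\varepsilon .$$
Fix $j$ with $2^j\le n$, and put
$$\varsigma_j:=2^{j\gamma}\varepsilon\asymp2^{j/2}\tau_j,\qquad x_j:=\frac\mu{\tau_j},\qquad z_j:=\frac{\|F_m\|^2}{\varsigma_j^2},\qquad Q_j:=\min(x_j,\,x_j^2,\,z_j^{2s+1}).$$

*Step 2: the size of $S_j$.* Let $\nu_i$ denote the error of any one of the mass estimates at level $j-i$ in the definition of $S_j$. By Lemmas 1 and 2(3), Lemma 3 applies to it with $y=i$ and $v=2^{-i(\gamma-1/2)}\tau_j$. Since $\gamma>1/2$, we have $2^{i(\gamma-1/2)}\gtrsim i$. So for every fixed $\lambda>0$,
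$$\mathbb P(|\nu_i|\ge\tau_j/2)\lesssim e^{-\lambda i},\qquad\mathbb E\nu_i^2\lesssim(1+i)\,2^{-i(2\gamma-1)}\tau_j^2.\tag{13}$$

Call a node *heavy* if its mass exceeds $\tau_j/2$, and *light* otherwise. Let $h_i$ be the number of heavy nodes at level $j-i$. Lemma 2(4) gives $h_i\lesssim x_j$ and $h_i\lesssim2^iz_j$. As $h_i$ is an integer, we also have $h_i\le h_i^2$ and $h_i\le h_i^{2s+1}$. Therefore
$$h_i\lesssim2^{i(2s+1)}Q_j .$$

Let $l\in S_j$, and suppose that $(j,l)$ is light. Consider its coarsest light ancestor, at level $j-i$ say. This node is either the root or a child of a heavy node. Its mass has been overestimated by more than $\tau_j/2$, and it has $2^i$ descendants at level $j$. By (13) with $\lambda$ large enough,
$$\mathbb E|S_j|\lesssim h_0+\sum_{i<j}h_{i+1}2^ie^{-\lambda i}+2^je^{-\lambda j}\lesssim Q_j+2^{-j(2\gamma+1)}.\tag{14}$$

*Step 3: the preliminary estimator.* Suppose that $\mu_{j,l}>42\tau_j$. By Lemma 2(5), every ancestor of $(j,l)$ has mass at least $\mu_{j,l}/21$. So $l\notin S_j$ requires an error of at least $\mu_{j,l}/42$ at some ancestor. Chebyshev's inequality and (13), summed over $i$, give $\mathbb P(l\notin S_j)\lesssim\tau_j^2/\mu_{j,l}^2$. This bound holds trivially if $\mu_{j,l}\le42\tau_j$. With Lemma 2(4) we obtain
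$$\sum_l\theta_{j,l}^2\,\mathbb P(l\notin S_j)\lesssim2^j\sum_l\min(\mu_{j,l}^2,\tau_j^2)\lesssim\varsigma_j^2\min(2^j,x_j).$$

The third subsample is independent of $S_j$, and each coefficient is estimated without bias and with variance $\lesssim\varsigma_j^2$. Using $|S_j|\le2^j$ and (14), we conclude that
$$\mathbb E|\widetilde\theta_j-\theta_j|^2\lesssim\varsigma_j^2\min(2^j,x_j)+2^{-j}\varepsilon^2.\tag{15}$$

*Step 4: validation.* Let $\nu:=\widehat b-\langle u,\theta_j\rangle$, which vanishes if $S_j=\emptyset$. Given the first three subsamples, Lemma 3 applies to $\nu$ with $v=\varsigma_j$ and $y=y_j$. Together with Lemma 4, this gives
$$\mathbb E|\widehat\theta_j-\theta_j|^2\lesssim\min\big(|\theta_j|^2,\ \mathbb E|\widetilde\theta_j-\theta_j|^2+t_j^2\big)+E_j,\qquad E_j:=\varsigma_j^2\,e^{-(2\gamma+1)y_j}\,\mathbb P(S_j\ne\emptyset).\tag{16}$$
By (14), $\mathbb P(S_j\neq\emptyset)\lesssim\min(1,Q_j)+2^{-j(2\gamma+1)}$.

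*Step 5: levels with $2^j\le d$.* We have $|\theta_j|^2\le2^j\mu^2\asymp\varsigma_j^2x_j^2$. Since $\ell^2\le d$, we also have $t_j^2\lesssim\varsigma_j^2\min(d,x_j)$. Hence (15) and (16) give
$$\begin{aligned}\mathbb E|\widehat\theta_j-\theta_j|^2&\lesssim\varsigma_j^2\min(d,x_j,x_j^2)+2^{-j}\varepsilon^2\\&\asymp\min\big(d\,2^{2j\gamma}\varepsilon^2,\ 2^{j(\gamma+1/2)}\varepsilon\mu,\ 2^j\mu^2\big)+2^{-j}\varepsilon^2 .\end{aligned}$$
Each entry of the minimum grows geometrically in $j$. The sum over these levels is therefore $\lesssim\mathcal V_m(d)+\varepsilon^2$.

*Step 6: levels with $2^j>d$.* We have $\sum_{2^j>d}|\theta_j|^2\le d^{-2s}L_m^2$. This also covers the levels $2^j>n$, where $\widehat\theta_j=0$. It remains to bound $E_j$ for $d<2^j\le n$.

The definition of $y_j$ gives $e^{-(2\gamma+1)y_j}\lesssim n^{-2\gamma-1}+x_j^{-4s}$. Since $\varsigma_j^2n^{-2\gamma-1}\le2^{-j}\varepsilon^2$, it follows that
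$$E_j\lesssim\varsigma_j^2\,x_j^{-4s}z_j^{2s+1}+2^{-j}\varepsilon^2 .$$
By the second inequality in (4),
$$\varsigma_j^2\,x_j^{-4s}z_j^{2s+1}=\Big(\frac{\tau_j}{\varsigma_j}\Big)^{4s}\frac{\|F_m\|^{4s+2}}{\mu^{4s}}\lesssim2^{-2js}L_m^2 .$$
Thus these levels contribute $\lesssim d^{-2s}L_m^2+\varepsilon^2$ in total.

Finally, $\varepsilon^2\le\mathcal V_m(d)$ because $\mu\ge\varepsilon$. This proves (12). ∎

### Proof of Theorem 5

In this proof, norms and scalar products of functions on $\mathbb R_+$ are those of $\mathbb L^2(\mathbb R_+,x^{2c-1})$, and $C$ depends only on $g,c,\sigma$.

By [G1], each $\Delta(k)$ is finite and $\Delta(k)\ge k^{2+1/\gamma}/C$ for large $k$. Hence $k_j\to\infty$ and
$$k_j^2\le C\,2^{2\gamma j/(2\gamma+1)}.\tag{17}$$
The sets $B_j$ are bounded and symmetric, and they partition $\mathbb R$. So $\Xi_j$ and $f_j:=\mathcal M_c^{-1}[\mathbb 1_{B_j}\mathcal M_c[f]]$ are real, and the loss is the sum of the losses in the bands. Empty bands can be ignored, so we may assume $k_j\ge1$.

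We have $\mathbb E\,\Xi_j=f_j$ and $\mathbb E\|\Xi_j\|^2\le\sigma2^j/(2\pi)$. Since $N\ge n/5$,
$$\mathbb E\|\operatorname{mean}^{(3)}\Xi_j-f_j\|^2\le\sigma2^j/n .$$

Next we bound the variance in a fixed direction, as in the proof of [3, Theorem 3]. The density $f_Y$ of $Y$ satisfies
$$y^{2c-1}f_Y(y)\le\|g\|_{\infty,x^{2c-1}}\,\mathbb E(X^{2(c-1)})\le A:=\frac{\sigma\,\|g\|_{\infty,x^{2c-1}}}{\mathbb E(U^{2(c-1)})}.$$
For real $u$ with $\|u\|\le1$, Plancherel's identity in the variable $\log y$ gives
$$\mathbb E\langle\Xi_j,u\rangle^2\le A\int_0^\infty\Big|\frac1{2\pi}\int_{B_j}y^{it}\,\frac{\overline{\mathcal M_c[u](t)}}{\mathcal M_c[g](t)}\,dt\Big|^2\frac{dy}y\le Ak_j^2 .$$

Given the third subsample, apply Lemma 3 with $v=k_j/\sqrt n$, $y=j+1$, $\delta=1/2$ and $\lambda=1$. By Lemma 4, the risk in a band with $2^j\le2n$ is at most
$$\min\big(\|f_j\|^2,\ \sigma2^j/n+3t_j^2\big)+Ck_j^2e^{-j}/n .$$
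By (17), the last terms sum to at most $C/n$. In every other band the risk is $\|f_j\|^2$.

Now fix $k$ with $\Delta(k)\le n$, and let $J\ge0$ be minimal with $2^J\ge\Delta(k)$. Then $2^J\le2n$, $\,2^J\le2\Delta(k)+1$ and $k_J\ge k$. Consequently
$$\sum_{j>J}\|f_j\|^2=\frac1{2\pi}\int_{G_{k_J}}|\mathcal M_c[f]|^2\le\frac1{2\pi}\int_{G_k}|\mathcal M_c[f]|^2 .$$
By (17) again,
$$3n\sum_{j\le J}t_j^2\le C(J+1)^3\,2^{2\gamma J/(2\gamma+1)}\le\sigma2^J+C .$$
The minima over the bands $j\le J$ therefore sum to at most $(3\sigma2^J+C)/n\le(6\sigma\Delta(k)+C)/n$. ∎
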